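# A Size-Independent Dwell-Time Theorem for Networks of Switched Systems, with Application to Opacity Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional methods for networks of switched systems usually combine a dwell-time for each subsystem with a small-gain condition. We determine what slow switching must mean when the small-gain condition is dropped. We consider discrete-time, globally Lipschitz networks that are incrementally exponentially stable whenever the modes are held constant, uniformly in the modes and in additive inputs. We prove an estimate of Hespanha–Morse type whose constants depend on neither the size nor the topology. It counts only the switches met by one random walk on the interconnection weights. The resulting notion of slowness is necessary and sufficient for a switching rule to stabilize all such networks uniformly. We deduce that sufficiently rare random switching is mean-square stable on every topology. We also characterize the classes of topologies on which an ordinary dwell-time, independent of the size, always suffices. They include mean-field networks and exclude chains and rings of unbounded length. Finally, for slow switching, bounded data and Lipschitz outputs, we construct local finite abstractions that preserve approximate initial-state opacity in both directions, up to any prescribed accuracy. Their number of states does not depend on the size of the network.

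## I. Introduction

Large cyber-physical systems consist of many components that change their modes of operation at different times. Their measured outputs may disclose confidential information. *Approximate initial-state opacity* [1] requires that an observer of limited precision can never be sure that the system started in a secret state. For continuous state sets, this property can be checked on a finite abstraction, provided that quantization errors do not accumulate.

Liu, Swikir and Zamani [2] constructed such abstractions for networks of switched systems, one subsystem at a time, building on [3], [4]. They control the errors by two hypotheses. Each subsystem obeys a dwell-time, and the gains of the subsystems satisfy a small-gain condition. Small-gain conditions also underlie the stability theorem of [5] and the scale-free abstractions of [6]. Other results on switched networks require stability of a nonnegative comparison system [7] or dissipativity [8]. All of these restrict the dynamics beyond the stability of the network in each fixed assignment of modes.

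For a single system no further restriction is needed. If all modes are exponentially stable, slow switching preserves stability [9], and slowness on average is enough [10], [11]. The underlying estimate has the form

$$\|e(k)\|\le C\beta^k\mu^{\,n_{\rm sw}}\|e(0)\|,\qquad \beta<1, \tag{1}$$

where $n_{\rm sw}$ is the number of switches. Applied to a network of $N$ subsystems, (1) charges for every switch of every subsystem. The required dwell-time then grows in proportion to $N$ (see [12] for an instance of this counting). Nor can one simply use the gains of the individual modes, since the gain of a switched system may exceed all of them however slowly it switches [13]. Spatially distributed systems with slowly drifting coefficients were treated in [14], but a switch is not a small change of coefficients.

In this paper, we find the form that (1) takes in a network. We assume a global Lipschitz bound, described by a stochastic matrix $W$ of interconnection weights. We also assume uniform incremental exponential stability for constant modes, under arbitrary common additive inputs. The coupling may be arbitrarily strong. We then prove the following.

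- Estimate (1) holds at each subsystem with $\mu^{n_{\rm sw}}$ replaced by its expectation along a random walk, where only the switches met by the walk are counted. The constants are independent of $N$ and $W$ (Theorem 10).
- This quantity is the exact response of a linear network satisfying assumptions of the same kind (Theorem 14). It therefore characterizes the switching rules that scale (Corollary 16).
- An ordinary dwell-time scales on a class of weight matrices if and only if an escape rate of that class vanishes (Theorem 18).
- Opacity-preserving symbolic models can be built compositionally, with a size-independent quantization and no small-gain condition (Theorem 22). On general topologies, the dwell-time counters are replaced by counters that neighbors exchange.

Several classical ideas are used. Bounding influences by a nonnegative matrix goes back to Dobrushin [15], and counting events along causal chains to Lamport [16]. Our expectation is a Feynman–Kac functional. It serves as a weight in the spirit of Combes and Thomas [17], within the usual comparison to a frozen system. The step that we believe to be new is to freeze the modes along a level band of this weight, instead of at one instant of time.

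Our results do not contain those of [2], which allow nonlinear gains and, under the small-gain condition, an ordinary dwell-time on every topology.

## II. Notation and Preliminaries

*Notation:* We write $[a;b]$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the infinity norm and the matrix norm that it induces. For a block vector $x=[x_1;\dots;x_N]$, we put $|x|=[\|x_1\|;\dots;\|x_N\|]\in\mathbb R^N$. Inequalities between vectors or matrices are entrywise, as are powers and ceilings of vectors. The vector of ones is $\mathbf 1$. A matrix $W\ge0$ is stochastic if $W\mathbf 1=\mathbf 1$. Note that $\|A\|=\|A\mathbf 1\|$ whenever $A\ge0$. For $S\subseteq[1;N]$, the diagonal matrix $\Pi_S$ has ones at the indices in $S$ and zeros elsewhere. The set of modes is $P=[1;m]$, with $m\ge2$ fixed.

### A. Discrete-Time Switched Systems

**Definition 1.** A discrete-time switched system $\Sigma_i$ is given by

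$$x_i(k+1)=f_{i,\mathsf p_i(k)}(x_i(k),w_i(k))+v_i(k),\qquad y_i(k)=h_i(x_i(k)),$$

together with sets $\mathbb X_{0_i},\mathbb X_{s_i}\subseteq\mathbb R^{n_i}$ of initial and secret states. Here $x_i(k)\in\mathbb R^{n_i}$ is the state, $w_i$ is the internal input, and $\mathsf p_i:\{-1,0,1,\dots\}\to P$ is the switching signal. The system *switches* at time $k\ge0$ if $\mathsf p_i(k)\ne\mathsf p_i(k-1)$. The signal has *dwell-time* $k_d$ if any two switching times differ by at least $k_d$.

The additive input $v_i$ is zero in the nominal system. It will later represent quantization errors.

### B. Networks of Systems

**Definition 2.** The network $\Sigma=\mathcal I(\Sigma_1,\dots,\Sigma_N)$ is obtained by setting $w_i=[x_j]_{j\ne i}$. We write $f_{i,p}(x)$ for $f_{i,p}(x_i,w_i)$, and $f_q=[f_{1,q_1};\dots;f_{N,q_N}]$ for $q\in P^N$. Thus

$$x(k+1)=f_{\mathsf p(k)}(x(k))+v(k). \tag{2}$$

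The output is $y=[y_1;\dots;y_N]$. The initial and secret sets are $\mathbb X_0=\prod_i\mathbb X_{0_i}$ and $\mathbb X_s=\prod_i\mathbb X_{s_i}$. A *trajectory* is a solution of (2), started at any time from any state. We denote by $S(k)$ the set of subsystems that switch at time $k$.

The next notion is that of [1], stated for a set $\mathcal S$ of admissible switching signals.

**Definition 3.** The network is *$\delta$-approximate initial-state opaque* under $\mathcal S$ if the following holds with $v=0$. For all $x(0)\in\mathbb X_0\cap\mathbb X_s$, $\mathsf p\in\mathcal S$ and $k\ge0$, there are $\bar x(0)\in\mathbb X_0\setminus\mathbb X_s$ and $\bar{\mathsf p}\in\mathcal S$ whose output $\bar y$ satisfies $\max_{t\in[0;k]}\|y(t)-\bar y(t)\|\le\delta$.

We make two assumptions on the dynamics. Throughout, $W$ is a stochastic $N\times N$ matrix and

$$Q=\tfrac12(I+W).$$

**Assumption 4.** There is $L\ge1$ such that $|f_q(x)-f_q(\bar x)|\le LQ|x-\bar x|$ for all $q\in P^N$ and all $x,\bar x$.

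**Assumption 5.** There are $c\ge1$ and $\lambda\in(0,1)$ such that, under every constant switching signal, any two trajectories with the same input $v$ satisfy

$$\|x(k)-\bar x(k)\|\le c\lambda^k\|x(0)-\bar x(0)\|.$$

We denote by $\mathcal C(W;L,c,\lambda)$ the class of networks that satisfy both assumptions. The *neighbors* of $i$ are the indices $j\ne i$ with $W_{ij}>0$. By Assumption 4, $f_{i,p}$ depends only on $x_i$ and the states of the neighbors.

**Remark 6.** Since $L$ is arbitrary, Assumption 4 does not require weak coupling. Assumption 5 is the stability property that we want to prove, restricted to signals that never switch. The exponential rate cannot simply be omitted, even for $N=1$ [18].

For affine dynamics $f_q(x)=A_qx+b_q$, Assumption 5 reads $\|A_q^k\|\le c\lambda^k$. It holds with $c=2L^t$ and $\lambda=2^{-1/t}$ as soon as $\|A_q^t\|\le1/2$ for some $t$ and all $q$. Block row $i$ of $A_q^t$ involves only the modes within distance $t$ of $i$. For fixed $t$ and boundedly many neighbors, this test therefore consists of $O(N)$ local checks.

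## III. Switching Loads

In this section, we introduce the quantity that replaces $\mu^{n_{\rm sw}}$ in (1).

**Definition 7.** Given $W$, a switching signal and $\mu>0$, the *switching load* $V(k,s)\in\mathbb R^N$, $k\ge s\ge0$, is defined by

$$V(s,s)=\mathbf 1,\qquad V(k+1,s)=\big(Q+\mu\Pi_{S(k)}\big)V(k,s). \tag{3}$$

For $\beta\in(0,1)$ and $K\ge1$, the signal is *$(\mu,\beta,K)$-slow* for $W$ if $\beta^{k-s}\|V(k,s)\|\le K$ for all $k\ge s\ge0$.

For $N=1$, the load equals $(1+\mu)^{n_{\rm sw}}$, and slowness is an average dwell-time condition. In general, consider the random walk $i_k=i,i_{k-1},\dots,i_s$ that runs backward in time with transition matrix $Q$. It *meets a switch* at time $r\in[s;k-1]$ if $i_{r+1}=i_r\in S(r)$.

**Proposition 8.** Let $M$ be the number of switches met by this walk. Then

$$\mathbb E(1+\mu)^M\le V_i(k,s)\le\mathbb E(1+2\mu)^M.$$

In particular, suppose that $M\le N_0+(k-s)/\tau$ for all $k\ge s$ and all walks of positive probability, where $\tau\ge\ln(1+2\mu)/\ln(1/\beta)$. Then the signal is $(\mu,\beta,(1+2\mu)^{N_0})$-slow.

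*Proof.* Expand (3) as a sum over walks. Each walk contributes its probability, times a factor $1+\mu/Q_{jj}$ for each switch that it meets at a subsystem $j$. Since $1/2\le Q_{jj}\le1$, both claims follow. ∎

Slowness can be enforced by finite local counters. Fix an integer $K\ge1$ and define the *load counters* by

$$l(0)=\mathbf 1,\qquad l(k+1)=\big\lceil\beta\big(Q+\mu\Pi_{S(k)}\big)l(k)\big\rceil. \tag{4}$$

Subsystem $i$ is allowed to switch at time $k$ if doing so gives $l_i(k+1)\le K$. This depends only on the current counters of $i$ and its neighbors. A signal is *admitted* if all its switches are allowed.

**Proposition 9.** Along an admitted signal, all counters stay in $[1;K]$, and the signal is $(\mu,\beta,K)$-slow. Conversely, if $\beta<\beta'<1$, then every $(\mu,\beta',K')$-slow signal is admitted whenever $K\ge K'/(1-\beta/\beta')$.

*Proof.* The counters are positive integers. If $l(k)\le K\mathbf 1$ and $i$ does not switch, then $l_i(k+1)\le\lceil\beta K\rceil\le K$. This proves the first claim. From $l(s)\ge\mathbf 1$ and $z\le\lceil z\rceil\le z+1$, induction gives

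$$\beta^{k-s}V(k,s)\le l(k)\le\sum_{r=0}^k\beta^{k-r}V(k,r).$$

The left inequality gives slowness, and the right one gives the converse. ∎

## IV. Size-Independent Stability Result

### A. The Main Estimate

The next theorem is the central result of the paper. It holds for every switching signal.

**Theorem 10.** Let $L,c\ge1$ and $0<\lambda<\beta<1$. There are $C\ge1$, $\mu>0$ and $\theta\in(0,1/4]$, depending only on $(L,c,\lambda,\beta)$, with the following property. For every $N$, every $W$, every $\Sigma\in\mathcal C(W;L,c,\lambda)$ and every switching signal, any two trajectories with the same input satisfy

$$\|x_i(k)-\bar x_i(k)\|\le C\beta^{k-s}\,V_i(k,s)^\theta\,\|x(s)-\bar x(s)\| \tag{5}$$

for all $i$ and all $k\ge s$. Since $V_i(k,s)\ge1$, the estimate also holds with the exponent $\theta$ omitted.

*Proof.* Choose an integer $T\ge1$ with $4c\lambda^T\le\beta^T$, and put

$$C=(L/\beta)^T,\qquad \kappa=\frac1{8C},\qquad H_+=\frac2\kappa,\qquad \theta=\frac1{\log_2H_+},$$

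$$H_-=\kappa^{1/\theta},\qquad \mu=2^T\frac{H_+}{H_-}.$$

Then $\theta\le1/4$, $H_+^\theta=2$ and $H_-^\theta=\kappa$. Write $V(k)=V(k,s)$, $U(k)=V(k)^\theta$ and $e=\bar x-x$. Since the inputs agree,

$$e(k+1)=f_{\mathsf p(k)}(x(k)+e(k))-f_{\mathsf p(k)}(x(k)). \tag{6}$$

*Step 1: Reduction to one block of length $T$.* By Jensen's inequality and (3),

$$QU(k)\le(QV(k))^\theta\le U(k+1).$$

Suppose that $|e(r)|\le DU(r)$ for some $r\ge s$ and $D\ge0$. Assumption 4 then gives

$$|e(k)|\le DL^{k-r}U(k),\qquad k\ge r. \tag{7}$$

We will show that the same hypothesis implies

$$|e(r+T)|\le D\beta^TU(r+T). \tag{8}$$

This suffices. Indeed, start from $r=s$ and $D=\|e(s)\|$, and apply (8) on consecutive blocks. On the remaining $t<T$ steps, use (7) and $L^t\le C\beta^t$. The result is (5).

To prove (8), fix $i$ and put $a=V_i(r+T)$. Call a pair $(j,k)\in[1;N]\times[r;r+T]$ *central* if

$$H_-a\le V_j(k)\le H_+a.$$

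*Step 2: The central pairs see a constant mode vector.* By (3), we always have $V_j(t+1)\ge V_j(t)/2$, and we have $V_j(t+1)\ge\mu V_j(t)$ if $j\in S(t)$.

Let $(j,k)$ and $(j,k')$ be central, with $r<k<k'$. If $\mathsf p_j(k-1)\ne\mathsf p_j(k'-1)$, then $j\in S(t)$ for some $t\in[k;k'-1]$. Hence

$$V_j(k')\ge\mu2^{-(k'-k-1)}V_j(k)>\mu2^{-T}H_-a=H_+a,$$

which is a contradiction. Therefore there is $q\in P^N$ such that

$$\mathsf p_j(k-1)=q_j\quad\text{for all central }(j,k)\text{ with }k>r. \tag{9}$$

*Step 3: A comparison trajectory.* Put $z_j(r)=e_j(r)$ if $(j,r)$ is central, and $z_j(r)=0$ otherwise. For $k\ge r$, let

$$z(k+1)=f_q(x(k)+z(k))-f_q(x(k)). \tag{10}$$

Both $x$ and $x+z$ are trajectories for the constant signal $q$ and the input $x(k+1)-f_q(x(k))$. Moreover, $\|z(r)\|\le D(H_+a)^\theta=2Da^\theta$. Assumption 5 thus gives

$$\|z(r+T)\|\le2c\lambda^TDa^\theta\le\tfrac12D\beta^Ta^\theta. \tag{11}$$

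Since $|z(r)|\le DU(r)$, the bound (7) also holds with $z$ in place of $e$.

*Step 4: The comparison error.* Define

$$\psi(k)=\kappa a^\theta\big(\mathbf 1+V(k)/a\big).$$

Then $Q\psi(k)\le\psi(k+1)$. Also, $U_j(k)\le\psi_j(k)$ at every non-central pair. To see this, put $\xi=V_j(k)/a$. If $\xi<H_-$, then $\xi^\theta<\kappa$. If $\xi>H_+$, then $\xi^\theta\le H_+^{\theta-1}\xi=\kappa\xi$.

We show by induction on $k\in[r;r+T]$ that

$$|e(k)-z(k)|\le2DL^{k-r}\psi(k). \tag{12}$$

At a non-central pair, this follows from (7) for $e$ and $z$, together with $U_j(k)\le\psi_j(k)$. At a central pair with $k=r$, the left side is zero. At a central pair $(j,k)$ with $k>r$, equations (6), (9) and (10) give

$$e_j(k)-z_j(k)=f_{j,q_j}\big(x(k-1)+e(k-1)\big)-f_{j,q_j}\big(x(k-1)+z(k-1)\big).$$

By Assumption 4 and the induction hypothesis, the norm of this vector is at most

$$2DL^{k-r}(Q\psi(k-1))_j\le2DL^{k-r}\psi_j(k).$$

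This proves (12). Finally, $\psi_i(r+T)=2\kappa a^\theta$, so (11) and (12) yield

$$\|e_i(r+T)\|\le\tfrac12D\beta^Ta^\theta+4\kappa DL^Ta^\theta=D\beta^TU_i(r+T).$$

As $i$ was arbitrary, (8) follows. ∎

**Remark 11.** Assumption 5 is used only in (11). Suppose that $f_q(0)=0$ for all $q$, and take $v=0$ and $x\equiv0$. Then the input in Step 3 vanishes. Thus, to bound $\bar x$ itself, Assumption 5 can be replaced by ordinary exponential stability of the origin for all constant signals, with constants $c$ and $\lambda$. We have not tried to optimize $\mu$, which is large.

For the rest of this subsection, the network and the constants are those of Theorem 10.

**Corollary 12.** Let the signal be $(\mu,\beta,K)$-slow. Put $\varrho=\beta^{1-\theta}$ and $\Gamma=CK^\theta/(1-\varrho)$. Two trajectories with the same input satisfy

$$\|x(k)-\bar x(k)\|\le CK^\theta\varrho^{k-s}\|x(s)-\bar x(s)\|. \tag{13}$$

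Two trajectories with inputs $v$ and $\bar v$ satisfy

$$\|x(k)-\bar x(k)\|\le\Gamma\max\Big\{\|x(0)-\bar x(0)\|,\ \sup_t\|v(t)-\bar v(t)\|\Big\}. \tag{14}$$

*Proof.* Inserting $V_i(k,s)\le K\beta^{-(k-s)}$ in (5) gives (13). For (14), let $x^s$ be the trajectory with input $v$ that starts from $\bar x(s)$ at time $s$. Then $x^k(k)=\bar x(k)$ and

$$x^s(s)-x^{s-1}(s)=\bar v(s-1)-v(s-1).$$

Apply (13) to the pairs $(x,x^0),(x^0,x^1),\dots,(x^{k-1},x^k)$ and add the results. ∎

Because (3) is linear, Theorem 10 applies directly to random switching. The subsystems need not switch independently of each other.

**Corollary 13.** Suppose that, for all $i$ and $k$, the conditional probability of $i\in S(k)$ given $\mathsf p(-1),\dots,\mathsf p(k-1)$ is at most $\nu=(\beta^{-1}-1)/\mu$. Then two trajectories with the same input and deterministic initial states satisfy

$$\max_i\mathbb E\|x_i(k)-\bar x_i(k)\|^2\le C^2\beta^k\|x(0)-\bar x(0)\|^2.$$

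*Proof.* The vector $V(k,0)$ is determined by $\mathsf p(-1),\dots,\mathsf p(k-1)$. Hence

$$\mathbb EV(k+1,0)\le(Q+\mu\nu I)\,\mathbb EV(k,0),$$

and so $\mathbb EV(k,0)\le\beta^{-k}\mathbf 1$. Square (5) and use $V_i^{2\theta}\le V_i$. ∎

In particular, suppose that each subsystem executes a pending switching command with probability $\nu$ at each step. This gives mean-square stability for any commands, any size and any topology, without communication.

### B. A Converse Result

The next theorem shows that the load cannot be replaced by an essentially smaller quantity.

**Theorem 14.** For every $W$, $\mu>0$ and $\lambda\in(0,1)$, there is a linear network in

$$\mathcal C\big(W;\,m(1+2\mu),\,m(1+\mu),\,\lambda\big)$$

with the following property. For every switching signal and every $s\ge0$, it has a trajectory with $v=0$ such that $|x(k)|=\lambda^{k-s}V(k,s)$ for all $k\ge s$.

*Proof.* Let $x_i\in\mathbb R^m$ have entries $x_{i,1},\dots,x_{i,m}$, and let $\xi_i$ be their sum. With $\mathbf u_p$ the $p$-th unit vector, define

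$$f_{i,p}(x)=\lambda\big[(Q\xi)_i+\mu(\xi_i-x_{i,p})\big]\mathbf u_p.$$

We have $|\xi_j|\le m\|x_j\|$ and $|\xi_i-x_{i,p}|\le m\|x_i\|\le2m(Q|x|)_i$. This gives Assumption 4, and also $\|f_q(x)\|\le\lambda m(1+\mu)\|x\|$.

Let $v=0$, and suppose that $x_i(k)=\xi_i(k)\mathbf u_{\mathsf p_i(k-1)}$ for all $i$. Then the same holds at time $k+1$, with

$$\xi(k+1)=\lambda\big(Q+\mu\Pi_{S(k)}\big)\xi(k).$$

Every trajectory has this form after one step. Under a constant signal, its norm therefore contracts by $\lambda$ at every later step. By linearity, Assumption 5 follows. The required trajectory is the one that starts from $x_i(s)=\mathbf u_{\mathsf p_i(s-1)}$. ∎

A notion of slow switching normally has a parameter, such as a dwell-time, which is chosen according to the dynamics. The next definition covers any such notion.

**Definition 15.** A *switching rule* is a sequence $\mathcal R_1,\mathcal R_2,\dots$ of sets of pairs $(W,\mathsf p)$, of arbitrary sizes. It is *scalable* if for every $(L,c,\lambda)$ there are $n$, $C'$ and $\varrho'\in(0,1)$ such that

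$$\|x(k)-\bar x(k)\|\le C'\varrho'^{\,k-s}\|x(s)-\bar x(s)\|,\qquad k\ge s,$$

for all $(W,\mathsf p)\in\mathcal R_n$, all $\Sigma\in\mathcal C(W;L,c,\lambda)$ and all trajectories with the same input.

**Corollary 16.** A switching rule is scalable if and only if, for all $\mu>0$ and $\beta\in(0,1)$, there are $n$ and $K$ such that $\mathsf p$ is $(\mu,\beta,K)$-slow for $W$ whenever $(W,\mathsf p)\in\mathcal R_n$.

*Proof.* Sufficiency follows from (13). For necessity, apply scalability to the networks of Theorem 14 with $\lambda=\beta$. Comparison with the zero trajectory gives $\beta^{k-s}\|V(k,s)\|\le C'$. ∎

## V. Dwell-Time of Individual Subsystems

We now return to the switching rule of [2]. Let $\mathcal W$ be a nonempty class of stochastic matrices of arbitrary sizes. In the *dwell-time rule* on $\mathcal W$, the set $\mathcal R_{k_d}$ consists of the pairs $(W,\mathsf p)$ such that $W\in\mathcal W$ and every $\mathsf p_i$ has dwell-time $k_d$.

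**Definition 17.** For $W\in\mathcal W$, put $G=\sum_{r\ge0}2^{-r-1}W^r$. Let $\chi_0=1$ and

$$\chi_n=\sup\big\|G\Pi_{S_1}G\Pi_{S_2}\cdots G\Pi_{S_n}\big\|,$$

where the supremum is over $W\in\mathcal W$ and pairwise disjoint sets $S_1,\dots,S_n$. The *escape rate* of $\mathcal W$ is

$$\chi=\lim_{n\to\infty}\chi_n^{1/n}=\inf_{n\ge1}\chi_n^{1/n}.$$

The limit exists and equals the infimum because $\chi_{n+n'}\le\chi_n\chi_{n'}$. The number $\chi_n$ is the best probability with which a walk, observed after geometric waiting times, passes through $n$ prescribed disjoint sets.

**Theorem 18.** The dwell-time rule on $\mathcal W$ is scalable if and only if $\chi=0$. If $\chi>0$, there are fixed $(L,c,\lambda)$ such that linear networks in $\mathcal C(W;L,c,\lambda)$, $W\in\mathcal W$, amplify states by arbitrarily large factors under signals in which no subsystem switches more than once.

*Proof.* Suppose first that $\chi=0$. We verify the condition of Corollary 16 for given $\mu$ and $\beta$. Choose $\vartheta\in(0,1]$ with $2^\vartheta\beta<1$, and then $\zeta>0$ with

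$$\gamma:=2^\vartheta\beta(1+\mu\zeta^\vartheta)<1.$$

There is $A\ge1$ such that $\chi_n\le A\zeta^n$ for all $n$. Choose $k_d\ge1$ with $A^\vartheta\gamma^{k_d}\le1$.

Take $(W,\mathsf p)\in\mathcal R_{k_d}$ and $t\le k_d$. The sets $S(s),\dots,S(s+t-1)$ are pairwise disjoint. Expanding (3) writes $V(s+t,s)$ as a sum that has, for each $n\in[0;t]$, exactly $\binom tn$ terms of the form

$$\mu^nQ^{r_1}\Pi_{S_1}\cdots Q^{r_n}\Pi_{S_n}\mathbf 1,\qquad \sum_a(r_a+1)\le t,$$

with disjoint sets $S_a$. The matrix $Q^r$ is a convex combination of $W^0,\dots,W^r$, so $Q^r\le2^{r+1}G$. The norm of such a term is therefore at most

$$\mu^n\min\{1,2^t\chi_n\}\le\mu^n(2^t\chi_n)^\vartheta.$$

Summing gives $\beta^t\|V(s+t,s)\|\le A^\vartheta\gamma^t$. This is at most $A^\vartheta$ for $t\le k_d$, and at most $1$ for $t=k_d$. Now $\|V(k,s)\|$ is the norm of the matrix product in (3), so it is submultiplicative over consecutive intervals. Hence the signal is $(\mu,\beta,A^\vartheta)$-slow.

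Suppose next that $\chi>0$. Choose $A\ge1$ with $3(2/3)^A\le\chi/4$. For $n\ge1$, choose $W\in\mathcal W$ and disjoint sets with

$$\|G\Pi_{S_1}\cdots G\Pi_{S_n}\|\ge\chi^n/2.$$

This matrix is the expectation of $W^{r_1}\Pi_{S_1}\cdots W^{r_n}\Pi_{S_n}$, where the $r_a$ are independent and $\Pr(r_a=r)=2^{-r-1}$. Put $t=\sum_a(r_a+1)$. Since $\mathbb E(3/2)^t=3^n$, Markov's inequality gives $\Pr(t>An)\le\chi^n/4$. All the products have norm at most one. Thus some choice of the $r_a$ satisfies

$$t\le An,\qquad \|W^{r_1}\Pi_{S_1}\cdots W^{r_n}\Pi_{S_n}\|\ge\chi^n/4.$$

Let the members of $S_a$ switch at time $1+\sum_{b>a}(r_b+1)$, and let no other switch occur. Keep one term in the expansion of (3) and use $Q\ge W/2$. This gives

$$\|V(t+1,1)\|\ge\mu^n2^{-t}\chi^n/4.$$

Take $\lambda=1/2$ and $\mu=2\cdot4^A/\chi$, which do not depend on $n$. The network of Theorem 14 then amplifies a state by at least $4^{-An}\mu^n\chi^n/4=2^n/4$. These signals have every dwell-time, so the rule is not scalable. ∎

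We evaluate the criterion for three kinds of topology. The first condition is of Doeblin type.

**Corollary 19.**

(a) Suppose there are an integer $R\ge1$ and a constant $\Lambda$ such that every $W\in\mathcal W$ satisfies $\sum_j\max_i(W^R)_{ij}\le\Lambda$. Then the dwell-time rule is scalable. This covers mean-field weights $W_{ij}\le\Lambda/N$.

(b) Suppose that all nonzero entries of the matrices in $\mathcal W$ are at least $\omega>0$. Then the rule is scalable if and only if the simple directed paths in their graphs have bounded length.

(c) Suppose that each $W\in\mathcal W$ is the normalized adjacency matrix of an undirected regular graph of degree $d=d(W)\ge2$. Suppose also that all its eigenvalues but one have modulus at most $d^{-1/4}$. Then the rule is scalable if and only if $\log N/\log d$ is bounded on $\mathcal W$.

*Proof.* (a) Put $\pi_j=\max_i(W^R)_{ij}$. Then $(W^r)_{ij}\le\pi_j$ for all $r\ge R$. By disjointness, a product $W^{r_1}\Pi_{S_1}\cdots W^{r_n}\Pi_{S_n}$ vanishes unless $r_2,\dots,r_n\ge1$.

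Let $n>R$ and $u=\lfloor(n-1)/R\rfloor$. Replace all projections by $I$, except those with indices $1+R,1+2R,\dots,1+uR$. This can only increase the norm. Each remaining projection is preceded by a power of $W$ with exponent at least $R$. By the inequality of arithmetic and geometric means,

$$\|W^{r_1}\Pi_{S_1}\cdots W^{r_n}\Pi_{S_n}\|\le\prod_{a=1}^u\ \sum_{j\in S_{1+aR}}\pi_j\le(\Lambda/u)^u.$$

Hence $\chi_n\le(\Lambda/u)^u$ and $\chi=0$.

(b) Singletons along a simple path of length $n$ give $\chi_n\ge(\omega/4)^n$, because $G\ge W/4$. Thus unbounded path lengths imply $\chi>0$. Each row has at most $1/\omega$ nonzero entries. If the path lengths are bounded, each vertex therefore reaches boundedly many vertices, and $\chi_n=0$ for large $n$.

(c) The spectral theorem gives $(W^t)_{ij}\le1/N+d^{-t/4}$. If $N\le d^R$ throughout $\mathcal W$ for some integer $R$, then $(W^{4R})_{ij}\le2/N$, and (a) applies.

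Otherwise, given $n$, choose a graph with $N\ge d^{n+3}$ and put $t=4(n+3)$. The ball of radius $n$ around a vertex has at most $d^{n+1}$ vertices. The walk with matrix $W$ from that vertex lies in the ball at time $t$ with probability at most $2d^{-2}\le1/2$. With probability at least $1/2$, it has therefore visited the spheres of radii $1,\dots,n$, in this order, by time $t$. Take these spheres as $S_1,\dots,S_n$. Each tuple with $\sum_ar_a\le t$ has weight at least $2^{-t-n}$ in the expansion of the product. Hence $\chi_n\ge2^{-t-n-1}$ and $\chi\ge2^{-5}$. ∎

## VI. Construction of Symbolic Models

Let $\Sigma\in\mathcal C(W;L,c,\lambda)$. Fix $\beta\in(\lambda,1)$ and the constants of Theorem 10. We need bounds on the remaining data.

**Assumption 20.** There are $B,L_h>0$ such that, for all $i$ and $p$, we have $\|f_{i,p}(0)\|\le B$, the set $\mathbb X_{0_i}$ lies in the ball of radius $B$ about the origin, and $h_i$ is $L_h$-Lipschitz.

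We consider two choices of the set $\mathcal S$ of admissible signals.

1. The matrix $W$ is arbitrary, and $\mathcal S$ consists of the signals admitted by the load counters (4) with a fixed bound $K$.
2. The matrix $W$ belongs to a class $\mathcal W$ with $\chi=0$, and $\mathcal S$ consists of the signals in which every subsystem has dwell-time $k_d$. Here $k_d$ and $K=A^\vartheta$ are taken from the first part of the proof of Theorem 18.

In the second case we use dwell-time counters, as in [2], [3]. The counter $l_i\in[1;k_d]$ starts at $k_d$ and allows a switch when $l_i=k_d$. It becomes $1$ after a switch, and $\min\{l_i+1,k_d\}$ otherwise.

In both cases all signals in $\mathcal S$ are $(\mu,\beta,K)$-slow. The constant $\Gamma$ of Corollary 12 and the number $\bar l$ of counter values are independent of $N$. Let $[\,\cdot\,]_\eta$ round each entry toward zero to a multiple of $\eta>0$.

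**Definition 21.** The symbolic model $\hat\Sigma_i$ has the following components.

- Its states are the tuples $(\hat x_i,\sigma_i,p_i,l_i)$, where $\hat x_i\in\eta\mathbb Z^{n_i}$ with $\|\hat x_i\|\le\Gamma(B+\eta)$, $\sigma_i\in\{0,1\}$, $p_i\in P$ and $l_i\in[1;\bar l]$.
- Its initial states are the tuples $([x_i]_\eta,\sigma_i,p_i,l_i(0))$ with $x_i\in\mathbb X_{0_i}$ and $p_i\in P$, where $\sigma_i=1$ exactly when $x_i\in\mathbb X_{s_i}$.
- Its secret states are those with $\sigma_i=1$, and its output is $h_i(\hat x_i)$.
- Its internal inputs are the pairs $(\hat x_j,l_j)$ of its neighbors.
- A transition selects a mode $p_i^+$, which may differ from $p_i$ only if the counter allows it. It updates the counter, keeps $\sigma_i$, and sets $\hat x_i^+=[f_{i,p_i^+}(\hat x)]_\eta$, provided that this point lies in the state set.

In the network $\hat\Sigma=\mathcal I(\hat\Sigma_1,\dots,\hat\Sigma_N)$, a state is secret if all its components are. Opacity is defined through finite runs, as in Definition 3.

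**Theorem 22.** Suppose that Assumptions 4, 5 and 20 hold, and let $\mathcal S$ be as in case 1 or case 2. Let $\varepsilon>0$ and $\eta=\varepsilon/(L_h\Gamma)$. Then $\hat\Sigma_i$ has at most

$$2m\bar l\,\big(2\Gamma(B+\eta)/\eta+1\big)^{n_i}$$

states, a number independent of $N$. For every $\delta\ge0$, if one of $\Sigma$ (under $\mathcal S$) and $\hat\Sigma$ is $\delta$-approximate initial-state opaque, then the other is $(\delta+2\varepsilon)$-approximate initial-state opaque.

*Proof.* The number of states follows from Definition 21. For $x(0)\in\mathbb X_0$ and $\mathsf p\in\mathcal S$, define

$$\hat x(0)=[x(0)]_\eta,\qquad \hat x(k+1)=[f_{\mathsf p(k)}(\hat x(k))]_\eta.$$

This is a trajectory of (2) with an input of norm at most $\eta$. The zero sequence is a trajectory with input $-f_{\mathsf p(k)}(0)$. By (14), $\|\hat x(k)\|\le\Gamma(B+\eta)$ for all $k$. Hence no transition is blocked by the boundary of the state set, and the pair $(x(0),\mathsf p)$ generates a run of $\hat\Sigma$.

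Every finite run of $\hat\Sigma$ arises in this way. Its initial state lifts to $\mathbb X_0$ componentwise, and its mode sequence extends to a member of $\mathcal S$ by never switching again.

The concrete and symbolic runs generated by the same pair are either both secret or both non-secret. By (14), their states differ by at most $\Gamma\eta$, so their outputs differ by at most $\varepsilon$.

Now suppose that one of the two networks is $\delta$-approximate initial-state opaque, and take a finite secret run of the other. Pass to a corresponding secret run of the opaque network, choose a non-secret run within $\delta$ of it, and pass back. The resulting run is non-secret, and its output is within $\delta+2\varepsilon$ of the original output. ∎

For $\delta\ge4\varepsilon$, testing $\hat\Sigma$ at level $\delta-2\varepsilon$ is therefore a sound test of $\Sigma$ at level $\delta$. It succeeds whenever $\Sigma$ is opaque at level $\delta-4\varepsilon$. The theorem bounds the local state sets. The internal input sets still grow with the number of neighbors, and, as in [2], the final test is performed on the product. For general modular automata, opacity verification is EXPSPACE-complete [19].

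## VII. Case Study

Fix $g\ge2$. Consider subsystems with two modes, states $x_i=[a_i;b_i]\in\mathbb R^2$ and gains $g_i\in[0,g]$:

$$f_{i,1}(x)=[g_i\omega_i;\,0],\qquad f_{i,2}(x)=[0;\,a_i],\qquad \omega_i=\sum_jW_{ij}b_j.$$

In mode 1 a subsystem stores its amplified input, and in mode 2 it releases what it has stored. Assumption 4 holds with $L=2g$. Under a constant signal and $v=0$, all $b_i$ vanish after two steps, and the whole state vanishes after three. In the meantime, the norm is at most $g\|x(0)\|$. Thus Assumption 5 holds with $c=4g$ and $\lambda=1/2$, for every $W$.

Under a general signal and $v=0$,

$$b_i(k+2)=\begin{cases}g_i\omega_i(k)&\text{if }\mathsf p_i(k)=1\text{ and }\mathsf p_i(k+1)=2,\\0&\text{otherwise.}\end{cases}\tag{15}$$

The gain from $\omega_i$ to $b_i$ is therefore $g_i$ for every dwell-time.

*All-to-all coupling.* Let $W_{ij}=1/N$ and $g_i=g$. Every cycle has gain larger than one, so the cyclic small-gain condition fails. Nevertheless, Corollary 19(a) provides a dwell-time independent of $N$, and case 2 of Theorem 22 applies.

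Here the threshold can be computed exactly. Let $\varphi(k)$ be the fraction of subsystems that switch from mode 1 to mode 2 at time $k$. By (15), the common input $\omega$ satisfies $\omega(k+2)=g\varphi(k+1)\omega(k)$. Two such switches of one subsystem are at least $2k_d$ steps apart. Hence

$$\varphi(k+1)+\varphi(k+3)+\dots+\varphi(k+2k_d-1)\le1,$$

and consequently

$$|\omega(k+2k_d)|\le(g/k_d)^{k_d}|\omega(k)|.$$

When $k_d$ divides $N$, equality is attained for all even $k$ by $k_d$ equal groups that switch in turn. Thus the dwell-times that give exponential stability for all $N$ are exactly those with $k_d>g$.

*A chain.* Let $W_{11}=1$ and $W_{i,i-1}=1$ for $i\ge2$. The first subsystem starts at $[0;b]$ with $b\in[0,1]$, and this state is secret if $b\ge1/2$. All other subsystems have $\mathbb X_{0_i}=\mathbb X_{s_i}=\{0\}$. The only nonzero output map is $h_N(x_N)=b_N$.

Given any $\eta>0$, choose an integer $r\ge1$ with $2^{-r}<\eta$, and let $N>r+1$. Put $g_1=0$, $g_2=\dots=g_{r+1}=1/2$, and $g_i=2$ for $i>r+1$. By (15), the output vanishes except possibly at time $2N-2$, where it equals either $0$ or $2^{N-1-2r}b$. The latter value occurs when each subsystem $i\ge2$ switches once, from mode 1 to mode 2 at time $2i-3$. This signal has every dwell-time. Taking $b=1$ shows that the network is not $\delta$-approximate initial-state opaque for any $\delta\le2^{N-2-2r}$.

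In the quantized network, however, $\hat b_{r+1}$ is always zero, and so is the output. That network is $0$-approximate initial-state opaque. On chains, therefore, no dwell-time and no quantization chosen from $(L,c,\lambda,B,L_h,\varepsilon)$ alone make this abstraction sound. When the switching is instead governed by the load counters (4), case 1 of Theorem 22 gives one quantization that is valid for all these chains.
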